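\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bM}{\mathbb{M}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bQ}{\mathbb{Q}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\newcommand{\1}{\mathbf{1}}

\title{When is adaptive robust control asymptotically minimax?\\ The risk-sensitive case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\noindent\begin{tabular}{l p{370pt}}
\hline\\[-.4em]
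\textsc{Abstract}: & We study risk-sensitive control of systems driven by observed i.i.d.\ noise whose law belongs to a compact, regular parametric family. A rule for building confidence regions is judged by the largest loss of the resulting adaptive robust policy relative to the minimax value, over all systems with horizon $T$ and rewards in $[0,1]$. We prove that a rule with loss $o(T)$ exists if and only if the controller is risk averse, the geometric mean of any two densities of the family is dominated by a member of the family, and all R\'enyi divergences within the family are finite. No ergodicity is assumed, and the regions may depend on the data in any way, though not on the system. For a risk-averse controller we also find the exact order of the smallest loss in a class of exponential families. It is $\sqrt T$ for a Gaussian mean, $T/\ln T$ for a Poisson intensity, and $T$ for a Gaussian covariance.\\[.6em]
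\textsc{Keywords}: & adaptive robust control, model uncertainty, risk-sensitive criterion, minimax optimality, time consistency, confidence regions, R\'enyi divergence.\\[.4em]
\textsc{MSC2020}: & 93E20, 93E35, 90C40, 62C20, 60F10\\[.6em]
\hline
\end{tabular}}

\section{Introduction}

The aim of this paper is to identify the statistical models for which \emph{adaptive robust control} is an asymptotically optimal way to solve \emph{risk-sensitive control problems} with an unknown parameter. The method is due to Bielecki, Chen, Cialenco, Cousin and Jeanblanc \cite{BCCCJ}, and it was carried over to the risk-sensitive criterion by Bielecki, Chen and Cialenco \cite{BCC}. The controller observes the noise, keeps a confidence region for its parameter, and plays against nature, which picks a new parameter from the current region at every step. This game is solved by Bellman equations. The true parameter, however, does not change, so what a policy actually guarantees is its worst performance over \emph{fixed} parameters. Maximizing this guarantee is the \emph{minimax problem}, which is not time consistent.

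The papers \cite{BCCCJ,BCC,CL} develop the dynamic programming principle and numerical methods, and they assess the resulting policies by simulation. The relation to the minimax problem was raised in \cite[Remark 3.3 of the arXiv version]{BCCCJ}, in the form of a conjectured inequality between the two values. We ask a quantitative question about the policies: how much can an adaptive robust policy lose in the minimax problem, and how far can a good choice of regions reduce this loss?

Let $\Delta_T^*$ be the loss of the best rule for building regions, in the worst case over systems with horizon $T$ and rewards in $[0,1]$. We assume a compact parameter set, distinct, positive and continuous densities, and log-densities that are Lipschitz in the parameter, with a constant that has an exponential moment. Our main result, Theorem~\ref{th:main}, states that $\Delta_T^*=o(T)$ if and only if
\begin{enumerate}[(a)]
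\item the controller is risk averse,
\item the geometric mean of any two densities of the model is dominated by a density of the model, and
\item all R\'enyi divergences between members of the model are finite.
\end{enumerate}
Under these conditions, any shrinking regions around a regularized maximum likelihood estimator will do, whatever the dynamics. If one condition fails, then no regions will do, recursive or not. For a risk-averse controller and a convex exponential family with tails between exponential and Gaussian, Theorem~\ref{th:rate} gives the exact order of $\Delta_T^*$. It is the level that a single observation of the sufficient statistic exceeds with probability about $e^{-T}$.

Two consequences concern the setting of \cite{BCC} directly. First, the two signs of the risk factor lead to similar Bellman equations, but only risk aversion allows a sublinear loss. Second, for Gaussian noise with unknown nonsingular covariance, the loss is linear for every choice of regions. The systems that realize our lower bounds depend on the horizon and on the regions, and they involve an irreversible decision. We make no claim about the loss in a particular fixed system, such as the linear-quadratic one solved numerically in \cite{BCC}.

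The link between time consistency and rectangular families of measures is classical \cite{ES,Iy}. The work closest to our question is that of Iancu, Petrik and Subramanian \cite{IPS}, who study how tightly a static risk measure on a finite tree can be approximated by a time-consistent one. Our upper bounds combine known tools of sequential prediction: the maximized likelihood of Shtarkov \cite{Sh}, and the stability of the regularized leader \cite{CBL}; see \cite{KG} for plug-in prediction in exponential families. Gr\"unwald and Kot{\l}owski \cite{GK} showed that point predictors confined to a one-parameter exponential family can be suboptimal on the logarithmic scale. Condition (b) is the midpoint form of the concavelike condition of Fan \cite{Fan}. The main new step is Lemma~\ref{lem:key}, which treats arbitrary set-valued rules and yields the necessity of both (b) and (c).

The rest of the paper proceeds as follows. Section~\ref{sec:setup} introduces the control problems and the loss. Section~\ref{sec:main} proves the characterization and extends it to discounted rewards and to observations that depend on the control. Section~\ref{sec:exp} is devoted to exponential families, and Section~\ref{sec:ex} to examples.

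\section{Risk-sensitive control problems with an unknown parameter}\label{sec:setup}

Let $\nu$ be a Borel measure with closed support $\sZ\subset\bR^m$, for instance Lebesgue measure or a counting measure. Let $\Th\subset\bR^d$ be a compact set with at least two points. Under $\bP_\theta$, $\theta\in\Th$, the observed variables $Z_1,Z_2,\ldots$ are i.i.d.\ with density $f_\theta$ with respect to $\nu$. For $B\subset\sZ^t$ we write $\bP_\theta(B)$ for the probability that $(Z_1,\ldots,Z_t)\in B$. The following assumptions are in force throughout.
\begin{enumerate}
\item[(A1)] The function $(\theta,z)\mapsto f_\theta(z)$ is continuous and strictly positive, and $f_\theta\ne f_{\theta'}$ for $\theta\neq\theta'$.
\item[(A2)] There are a continuous function $G\ge1$ and a number $s_0>0$ such that
\[
|\ln f_\theta(z)-\ln f_{\theta'}(z)|\le G(z)|\theta-\theta'|,\qquad
\sup_{\theta\in\Th}\int e^{s_0G}f_\theta\,d\nu<\infty .
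\]
\end{enumerate}
We will also use the continuous function $F(z)=\max_{\theta,\theta'}\ln\big(f_\theta(z)/f_{\theta'}(z)\big)$.

A \emph{control problem} with horizon $T$ consists of a Euclidean state space of any dimension, a finite action set $A$, an initial state, Borel dynamics
\[
X_{t+1}=S(X_t,\varphi_t,Z_{t+1}),\qquad t=0,\ldots,T-1,
\]
and Borel rewards $r_0,\ldots,r_T$ with values in $[0,1]$. A policy $\varphi$ selects $\varphi_t\in A$ as a Borel function of the history $h_t=(z_1,\ldots,z_t)$. Its total reward is
\[
\xi^\varphi=\sum_{t=0}^{T-1}\beta^tr_t(X_t,\varphi_t)+\beta^Tr_T(X_T).
\]
We take $\beta=1$, except in Corollary~\ref{cor:disc}.

A \emph{learning scheme} is a sequence $\tau=(\tau_t)_{t\ge0}$ of Borel maps from $\sZ^t$ to the nonempty compact subsets of $\Th$, equipped with the Hausdorff metric. A sequence $\psi$ of Borel maps $\psi_t:\sZ^t\to\Th$ defines the measure $\bQ^\psi$ with density
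\[
f^\psi(h_T)=\prod_{t=1}^Tf_{\psi_{t-1}(h_{t-1})}(z_t).
\]
We denote by $\cQ^\tau$ the family of all $\bQ^\psi$ with $\psi_t(h_t)\in\tau_t(h_t)$ for all $t$ and $h_t$. Given a risk factor $\gamma\ne0$, the adaptive robust criterion and the minimax criterion are
\[
\rho_\tau(\xi)=\inf_{\bQ\in\cQ^\tau}\frac1\gamma\ln\bE_\bQ e^{\gamma\xi},
\qquad
\rho_*(\xi)=\inf_{\theta\in\Th}\frac1\gamma\ln\bE_\theta e^{\gamma\xi}.
\]
The controller is risk averse if $\gamma<0$, and risk seeking if $\gamma>0$.

For a bounded Borel function $Y$ on $\sZ^n$ we put
\[
\pi(Y)=\sup_{\bQ\in\cQ^\tau}\bE_\bQ Y,\qquad p(Y)=\sup_{\theta\in\Th}\bE_\theta Y,
\]
and we write $\underline\pi$ and $\underline p$ for the corresponding infima. Sets are identified with their indicators. Backward induction gives $\pi(Y)=Y_0$, where
\begin{equation}\label{eq:dp}
Y_n=Y,\qquad Y_t(h)=\max_{\theta\in\tau_t(h)}\int Y_{t+1}(h,z)f_\theta(z)\,\nu(dz).
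\end{equation}
Indeed, the integral is Borel in $h$ and, by Scheff\'e's lemma, continuous in $\theta$. Hence the maximum is Borel and is attained by a Borel selector \cite[Theorem 18.19]{AB}. The same recursion with minima gives $\underline\pi$. Optimizing over $A$ at each step produces a policy that maximizes $\rho_\tau(\xi^\varphi)$.

The \emph{loss} of a scheme is
\begin{equation}\label{eq:loss}
\Delta_T(\tau)=\sup\Big\{\sup_\varphi\rho_*(\xi^\varphi)-\rho_*(\xi^{\varphi^*})\Big\},
\end{equation}
where the outer supremum is over all control problems with horizon $T$ and all maximizers $\varphi^*$ of $\rho_\tau(\xi^\varphi)$. We set $\Delta_T^*=\inf_\tau\Delta_T(\tau)$. Clearly $0\le\Delta_T^*\le T+1$.

\begin{remark}
(i) In \cite{BCCCJ,BCC} one has $\tau_t=\tau(t,C_t)$ with $C_{t+1}=R(t,C_t,Z_{t+1})$, and the backward induction becomes the adaptive robust Bellman equation on the state $(X_t,C_t)$. Singletons give the adaptive method of \cite{BCC}, and $\tau_t\equiv\Th$ gives the strong robust method.\\
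(ii) We require no coverage probability, recursive form or continuity of the regions. In the definition of $\Delta_T^*$ the scheme may depend on $T$, on $\gamma$ and on the statistical model. As in \cite{BCC}, it does not depend on the dynamics or on the rewards.
\end{remark}

\section{Asymptotic minimax optimality of adaptive robust control}\label{sec:main}

The two conditions on the statistical model are the following.
\begin{enumerate}
\item[(D)] For all $\theta,\theta'\in\Th$ there is $\vartheta\in\Th$ such that $f_\vartheta\ge\sqrt{f_\theta f_{\theta'}}$ on $\sZ$.
\item[(R)] For all $\theta,\theta'\in\Th$ and all $s>1$, we have $\int f_\theta^sf_{\theta'}^{1-s}\,d\nu<\infty$.
\end{enumerate}
Below, $C$ denotes constants that may change from line to line. They never depend on $T$ or on the scheme. We first reduce the loss to a comparison of the two criteria.

\begin{lemma}\label{lem:red}
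Let $\tau$ be a learning scheme.
\begin{enumerate}[(i)]
\item $\Delta_T(\tau)\le2\sup|\rho_\tau(\xi)-\rho_*(\xi)|$, where the supremum is over Borel $\xi:\sZ^T\to[0,T+1]$.
\item If $n\le T/2$ and $\xi:\sZ^n\to[0,T/2]$ is Borel, then $|\rho_\tau(\xi)-\rho_*(\xi)|\le\Delta_T(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from $\rho_\tau(\xi^{\varphi^*})\ge\rho_\tau(\xi^\varphi)$. For (ii), suppose that the two values differ, and take $x$ strictly between them. Let $A=\{0,1\}$, and let the state be a shift register that stores past actions and observations. Nothing is paid before time $n$. At each of the times $n,\ldots,T$ the reward is $\xi/(T-n+1)$ if $\varphi_0=1$, and $x/(T-n+1)$ if $\varphi_0=0$. These rewards lie in $[0,1]$. The two criteria strictly prefer different initial actions, so the adaptive robust policy loses $|x-\rho_*(\xi)|$. Now let $x\to\rho_\tau(\xi)$.\footnote{Part (ii), and hence our lower bounds, remain true if the dynamics and rewards must be continuous, as in \cite{BCC}. The shift register is linear, and $\xi$ is an almost everywhere limit of continuous functions with the same bounds. Both criteria converge along such a sequence, because $\sup_\theta f_\theta$ is integrable by (A2).}
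\end{proof}

From now on we write
\[
D=|\gamma|\Delta_T(\tau),\qquad b=|\gamma|/8,
\]
and we take $T$ so large that $2bT\ge\ln2$. If $0\le Y\le e^{bT}$, then $\gamma^{-1}\ln(Y+e^{-bT})$ has oscillation at most $T/2$. Both criteria commute with the addition of constants. Therefore, for $\gamma<0$, Lemma~\ref{lem:red}(ii) gives
\begin{equation}\label{eq:star}
\pi(Y)\le e^{D}\big(p(Y)+e^{-bT}\big),\qquad p(Y)\le e^{D}\big(\pi(Y)+e^{-bT}\big)
\end{equation}
for all Borel $Y:\sZ^n\to[0,e^{bT}]$ with $n\le T/2$. For $\gamma>0$ the same inequalities hold for $\underline\pi$ and $\underline p$.

\subsection{The upper bound}

Let $f^*(h_T)=\max_\theta\prod_{t=1}^Tf_\theta(z_t)$. Let $\Th_T\subset\Th$ be a $1/T$-net with at most $CT^d$ points, and let $\bM$ be the uniform mixture of the measures $\bP_\theta$, $\theta\in\Th_T$.

\begin{lemma}\label{lem:comp}
Let $\Omega\subset\sZ^T$ be a Borel set such that
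\begin{equation}\label{eq:good}
\sum_{t=1}^TG(z_t)\le MT\ \text{ on }\Omega,\qquad
\bQ^\psi(\Omega^c)\le\tfrac12e^{-|\gamma|(T+1)}\ \text{ for every $\Th$-valued }\psi .
\end{equation}
Then, with $C$ depending on $M$, every Borel $Y:\sZ^T\to[e^{-|\gamma|(T+1)},1]$ satisfies
\begin{equation}\label{eq:chain}
p(Y)\le2\int_\Omega Yf^*\,d\nu^T\le CT^d\,\bE_\bM Y\le CT^d\,p(Y).
\end{equation}
If moreover $|\ln(f^\psi/f^*)|\le a$ on $\Omega$, then $|\ln\bE_{\bQ^\psi}Y-\ln p(Y)|\le a+\ln(CT^d)$.
\end{lemma}

\begin{proof}
By \eqref{eq:good} and the bounds on $Y$, we have $\bE_\bQ Y\le2\bE_\bQ[Y\1_\Omega]$ for every $\bQ=\bQ^\psi$, in particular for $\bQ=\bP_\theta$. This gives the first inequality in \eqref{eq:chain}. By (A2), $f^*\le e^M\sum_{\theta\in\Th_T}\prod_tf_\theta(z_t)$ on $\Omega$, which gives the second. The third is clear. Finally,
\[
e^{-a}\int_\Omega Yf^*\,d\nu^T\le\bE_{\bQ^\psi}Y\le2e^a\int_\Omega Yf^*\,d\nu^T,
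\]
so the last claim follows from \eqref{eq:chain}.
\end{proof}

By successive conditioning, (A2) gives $\bE_{\bQ^\psi}\exp(s_0\sum_{t\le T}G(Z_t))\le C^T$. Hence, for $M$ large, the set $\{\sum_tG(z_t)\le MT\}$ satisfies \eqref{eq:good}, even with $\frac14$ in place of $\frac12$.

Next we construct the regions. Fix $\theta_0\in\Th$, and let $k(\theta)=\int f_{\theta_0}\ln(f_\theta/f_{\theta_0})\,d\nu$. This function is Lipschitz, and its maximum is $k(\theta_0)=0$. Given positive numbers $\lambda_t$ with $0\le\lambda_t-\lambda_{t-1}\le1$, let $\widehat\theta_t(h_t)$ be a Borel maximizer over $\Th$ of
\[
L_t(\theta)=\lambda_tk(\theta)+\sum_{j=1}^t\ln f_\theta(z_j).
\]
We consider schemes such that, for some deterministic radii $\varepsilon_t\ge0$,
\begin{equation}\label{eq:scheme}
\tau_t(h_t)\subset\{\theta\in\Th:\ |\theta-\widehat\theta_t(h_t)|\le\varepsilon_t\}.
\end{equation}
Put $I_t=L_t-L_{t-1}$ and $\se_t=I_t(\widehat\theta_t)-I_t(\widehat\theta_{t-1})$.

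\begin{lemma}\label{lem:path}
Under \eqref{eq:scheme}, every selector $\psi$ of $\tau$ satisfies, on all of $\sZ^T$,
\begin{equation}\label{eq:path}
\Big|\ln\frac{f^\psi}{f^*}\Big|\le C\lambda_T+\sum_{t=1}^T\Big(\se_t+\min\{F(z_t),\varepsilon_{t-1}G(z_t)\}\Big).
\end{equation}
Moreover, if $f_\vartheta\ge(f_{\widehat\theta_{t-1}}f_{\widehat\theta_t})^{1/2}$, then
\begin{equation}\label{eq:stab}
\lambda_{t-1}\big(2k(\vartheta)-k(\widehat\theta_{t-1})-k(\widehat\theta_t)\big)\le\se_t\le\min\big\{F(z_t)+C,\ CG(z_t)|\widehat\theta_t-\widehat\theta_{t-1}|\big\}.
\end{equation}
\end{lemma}

\begin{proof}
Let $m_t=\max L_t$, so that $m_0=0$. Optimality of $\widehat\theta_{t-1}$ and $\widehat\theta_t$ gives $I_t(\widehat\theta_{t-1})\le m_t-m_{t-1}\le I_t(\widehat\theta_t)$. Summing,
\[
0\le m_T-\sum_{t=1}^TI_t(\widehat\theta_{t-1})\le\sum_{t=1}^T\se_t .
\]
Both $|m_T-\ln f^*|$ and $|\sum_tI_t(\widehat\theta_{t-1})-\sum_t\ln f_{\widehat\theta_{t-1}}(z_t)|$ are at most $\lambda_T\max|k|$. Replacing $\widehat\theta_{t-1}$ by $\psi_{t-1}$ changes the log-density at $z_t$ by at most $\min\{F(z_t),\varepsilon_{t-1}G(z_t)\}$. This proves \eqref{eq:path}.

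The upper bound in \eqref{eq:stab} follows from (A2), the Lipschitz property of $k$, and $G\ge1$. For the lower bound, domination gives
\[
2m_{t-1}\ge2L_{t-1}(\vartheta)\ge m_{t-1}+L_{t-1}(\widehat\theta_t)+\lambda_{t-1}\big(2k(\vartheta)-k(\widehat\theta_{t-1})-k(\widehat\theta_t)\big).
\]
On the other hand, $L_t(\widehat\theta_t)\ge L_t(\widehat\theta_{t-1})$ means that $m_{t-1}-L_{t-1}(\widehat\theta_t)\le\se_t$.
\end{proof}

\begin{lemma}\label{lem:suff}
Assume \textup{(D)} and \textup{(R)}. Let $\tau$ satisfy \eqref{eq:scheme} with $\lambda_t\to\infty$, $\lambda_t=o(t)$ and $\varepsilon_t\to0$. Then, for every $\gamma\neq0$,
\[
\ln\bE_\bQ e^{\gamma\xi}=\ln p(e^{\gamma\xi})+o(T),
\]
uniformly in $\bQ\in\cQ^\tau$ and in Borel $\xi:\sZ^T\to[0,T+1]$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:Fmom}
\int e^{sF}f_{\theta_0}\,d\nu<\infty\quad\text{for all }s>0 .
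\end{equation}
If $\theta_1,\ldots,\theta_J$ is an $r$-net of $\Th$, then $F\le2rG+2\max_j|\ln(f_{\theta_j}/f_{\theta_0})|$. By (R), applied to each pair in both orders, the last term has all exponential moments under $\bP_{\theta_0}$. Choosing $r=s_0/(4s)$ and using the Cauchy--Schwarz inequality, we obtain \eqref{eq:Fmom}.

For $0\le r\le\operatorname{diam}\Th$ define the nondecreasing function
\[
\omega(r)=\min\big\{2k(\vartheta)-k(\theta)-k(\theta'):\ |\theta-\theta'|\ge r,\ f_\vartheta\ge\sqrt{f_\theta f_{\theta'}}\big\}.
\]
The minimum is over a compact set, which is nonempty by (D). The expression being minimized equals $2\int f_{\theta_0}\ln(f_\vartheta/\sqrt{f_\theta f_{\theta'}})\,d\nu\ge0$. It vanishes only if $f_\vartheta=\sqrt{f_\theta f_{\theta'}}$, and then $\int\sqrt{f_\theta f_{\theta'}}\,d\nu=1$, so that $\theta=\theta'$. Thus $\omega(0)=0$, and $\omega(r)>0$ for $r>0$.

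By \eqref{eq:stab}, $|\widehat\theta_t-\widehat\theta_{t-1}|\le d_t(z_t)$, where $d_t(z)=\sup\{r:\lambda_{t-1}\omega(r)\le F(z)+C\}$. Note that $d_t(z)\to0$ for every $z$. The $t$-th summand in \eqref{eq:path} is at most $v_t(z_t)$, where
\[
v_t=\min\{F+C,\ CGd_t\}+\min\{F,\ \varepsilon_{t-1}G\}.
\]
We have $0\le v_t\le2F+C$, and $v_t\to0$ pointwise. Since $f_\theta\le e^Ff_{\theta_0}$, dominated convergence and \eqref{eq:Fmom} give, for every $s>0$,
\[
\sup_\theta\bE_\theta e^{sv_t(Z_1)}\le1+\int(e^{sv_t}-1)e^Ff_{\theta_0}\,d\nu\longrightarrow1 .
\]
Consequently, for every $\sigma>0$ and uniformly in $\Th$-valued $\psi$,
\[
\bQ^\psi\Big(\sum_{t=1}^Tv_t(Z_t)>\sigma T\Big)\le e^{-s\sigma T+o(T)}.
\]
Take $s>|\gamma|/\sigma$. Then $\Omega=\{\sum_tG(z_t)\le MT,\ \sum_tv_t(z_t)\le\sigma T\}$ satisfies \eqref{eq:good} for large $T$. We apply Lemma~\ref{lem:comp} with $a=C\lambda_T+\sigma T$ and with $Y$ a constant multiple of $e^{\gamma\xi}$. As $\sigma$ is arbitrary, the claim follows.
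\end{proof}

\subsection{Lower bounds for arbitrary confidence regions}

For a risk-seeking controller the obstruction is hedging between models, in the spirit of Raiffa's argument \cite{Ra}. The first observation plays the part of the coin.

\begin{lemma}\label{lem:seek}
If $\gamma>0$, then $\liminf_T\Delta_T^*/T>0$.
\end{lemma}

\begin{proof}
Fix $\theta_0\ne\theta_1$, and put $\alpha=\int\sqrt{f_{\theta_0}f_{\theta_1}}\,d\nu<1$ and $n=\lfloor T/2\rfloor$. Let $E_0$ be the set of $(z_2,\ldots,z_n)$ with $\prod_tf_{\theta_0}(z_t)\le\prod_tf_{\theta_1}(z_t)$, and let $E_1$ be its complement. Then $\bP_{\theta_j}(E_j)\le\alpha^{n-1}$ for $j=0,1$. Fix disjoint compact sets $B_0,B_1\subset\sZ$ of positive measure.

Given a scheme, let $y_j(z)$ be the lower probability of $E_j$ given $Z_1=z$, computed by \eqref{eq:dp} with minima. Let $x_j$ be a $\nu$-median of $y_j$ on $B_j$. The sets $B_j^+=B_j\cap\{y_j\ge x_j\}$ and $B_j^-=B_j\cap\{y_j\le x_j\}$ have measure at least $\nu(B_j)/2$. Hence $\bP_\theta(B_j^\pm)\ge\kappa$ for all $\theta$, where $\kappa>0$ depends neither on $T$ nor on the scheme.

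We have $\underline\pi(B_j^+\times E_j)\ge\kappa x_j$ and $\underline p(B_j^+\times E_j)\le\alpha^{n-1}$. By \eqref{eq:star},
\[
\kappa x_j\le e^D(\alpha^{n-1}+e^{-bT}).
\]
For $E=(B_0^-\times E_0)\cup(B_1^-\times E_1)$ we have $\underline p(E)\ge\kappa$ and $\underline\pi(E)\le\max_jx_j$. Thus $\kappa\le e^D(\max_jx_j+e^{-bT})$. The two estimates give $\kappa^2\le2e^{2D}(\alpha^{n-1}+e^{-bT})$, which proves the claim.
\end{proof}

The next lemma is the core of the risk-averse case. The functional $p$ is linear up to a polynomial factor, while every wide region makes $\pi$ sublinear by a fixed factor. A scheme with small loss therefore cannot use wide regions often. A thin region, in turn, underestimates somewhere any geometric mean that its members fail to dominate.

\begin{lemma}\label{lem:key}
Let $\gamma<0$ and $g=\sqrt{f_\theta f_{\theta'}}$, where $\theta=\theta'$ is allowed. Let $\Gamma\subset\Th$ be a nonempty compact set such that no $f_\vartheta$ with $\vartheta\in\Gamma$ dominates $g$. Then there are a compact set $K\subset\sZ$ and positive constants $c,M,n_0$, independent of $T$ and of the scheme, with the following property. If $n_0\le n\le cT$ and $D\le cn$, then there are $t<n$ and a Borel set $H\subset K^t$ such that
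\[
\tau_t(h)\cap\Gamma=\emptyset\ \text{ for all }h\in H,\qquad\bP_\vartheta(H)\ge e^{-Mn}\ \text{ for all }\vartheta\in\Th .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: constants.} For each $\vartheta\in\Gamma$ there is $z$ with $g(z)>f_\vartheta(z)$. By (A1) and compactness, there are relatively open sets $O_1,\ldots,O_J\subset\Th$ covering $\Gamma$, compact sets $B_1,\ldots,B_J\subset\sZ$ of positive measure, and $\delta>0$, such that
\begin{equation}\label{eq:thin}
g\ge e^\delta f_\vartheta\ \text{ on }B_j,\qquad\vartheta\in O_j .
\end{equation}
Choose $r>0$ so that every subset of $\Th$ that meets $\Gamma$ and has diameter at most $r$ lies in some $O_j$.

For compact $K$, the integral $\int_K\max\{f_\vartheta,f_{\vartheta'}\}\,d\nu$ is continuous in $(\vartheta,\vartheta')$. If $\vartheta\ne\vartheta'$, it exceeds one when $K$ is large. By compactness there are $K\supset\bigcup_jB_j$ and $\eta>0$ such that
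\begin{equation}\label{eq:wide}
\int_K\max\{f_\vartheta,f_{\vartheta'}\}\,d\nu\ge1+\eta\qquad\text{whenever }|\vartheta-\vartheta'|\ge r .
\end{equation}
Take $M_1\ge1$ such that $F\le M_1$ on $K$, $\eta\ge e^{-M_1}$, and $\bP_\vartheta(B_j)\ge e^{-M_1}$ for all $\vartheta\in\Th$ and all $j$. Set
\[
\sigma=\frac{\delta}{2(\delta+M_1)},\qquad
c=\min\Big\{\frac15,\ \frac b{M_1},\ \frac\delta{10},\ \frac{\sigma\ln(1+\eta)}4\Big\}.
\]
Let $n\le cT$ and $D\le cn$. Then $n\le T/2$ and $n\le M_1n\le bT$.

\emph{Step 2: test functions.} Call a history $h$ of length $t$ \emph{stopped} if the region at $h$, or at one of its initial segments, is disjoint from $\Gamma$. Otherwise, call it \emph{thin} if $\operatorname{diam}\tau_t(h)\le r$, and \emph{wide} if $\operatorname{diam}\tau_t(h)>r$. For thin $h$, let $j(h)$ be the first index with $\tau_t(h)\subset O_j$. Write $u_h(B)=\max_{\vartheta\in\tau_t(h)}\bP_\vartheta(B)$, and define
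\[
w(h,\cdot)=\begin{cases}
\1_K/u_h(K),&h\text{ stopped},\\
\1_{B_{j(h)}}/u_h(B_{j(h)}),&h\text{ thin},\\
\1_K,&h\text{ wide},
\end{cases}
\qquad Y=\prod_{t=0}^{n-1}w(h_t,z_{t+1}).
\]
By \eqref{eq:dp}, $\pi(Y)\le1$. Let $W$ be the number of wide histories among $h_0,\ldots,h_{n-1}$, and put $\overline Y=(1+\eta)^{-W}Y$.

For wide $h$, select in a Borel way two points $\vartheta,\vartheta'\in\tau_t(h)$ at maximal distance. Put $E_h=K\cap\{f_\vartheta\ge f_{\vartheta'}\}$ and $E_h'=K\setminus E_h$. By \eqref{eq:wide}, the numbers $u=u_h(E_h)$ and $u'=u_h(E'_h)$ satisfy $u+u'\ge1+\eta$. In particular, both are at least $\eta$. For $x=(x_0,\ldots,x_{n-1})\in[0,1]^n$, define $Y^x$ in the same way as $Y$, except that at a wide history $h_t$ the factor $\1_K$ is replaced by
\[
\1_{E_{h_t}}/u\quad\text{if }x_t\le\frac u{u+u'},\qquad\qquad\1_{E'_{h_t}}/u'\quad\text{otherwise}.
\]
Every factor of $Y^x$ has maximal conditional expectation one. The average over $x_t$ of a replaced factor is $\1_K/(u+u')$. Therefore
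\begin{equation}\label{eq:avg}
\pi(Y^x)=1\ \text{ for all }x,\qquad\int_{[0,1]^n}Y^x\,dx\le\overline Y .
\end{equation}
The functions $Y$, $\overline Y$ and $Y^x$ vanish outside $K^n$ and are bounded by $e^{M_1n}$. Thus \eqref{eq:star} applies to them.

\emph{Step 3: a lower bound for $\pi(\overline Y)$.} Let $\Th_n$ be a $1/n$-net with at most $Cn^d$ points. By \eqref{eq:star}, \eqref{eq:avg} and (A2),
\[
e^{-cn}-e^{-n}\le p(Y^x)\le e^{\max_KG}\sum_{\vartheta\in\Th_n}\bE_\vartheta Y^x .
\]
Integrating over $x$, we get $e^{-cn}-e^{-n}\le Cn^dp(\overline Y)$. Another application of \eqref{eq:star} gives, for large $n$,
\begin{equation}\label{eq:lower}
\pi(\overline Y)\ge\frac{e^{-cn}(e^{-cn}-e^{-n})}{Cn^d}-e^{-n}\ge2e^{-3cn}.
\end{equation}

\emph{Step 4: paths that are not stopped.} Let $\mathcal S$ be the event that $h_{n-1}$ is stopped, and put $Y'=Y\1_{\mathcal S^c\cap\{W\le\sigma n\}}$. Consider a path with $Y'>0$ and a selector $\psi$ of $\tau$. At thin steps \eqref{eq:thin} applies, and at wide steps $g(z_{t+1})\ge e^{-M_1}f_{\psi_t}(z_{t+1})$. Hence
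\[
\prod_{t=1}^ng(z_t)\ge e^{\delta(1-\sigma)n-M_1\sigma n}f^\psi(h_n)=e^{\delta n/2}f^\psi(h_n).
\]
By the Cauchy--Schwarz inequality and \eqref{eq:star},
\[
\int Y\prod_{t=1}^ng(z_t)\,d\nu^n\le(\bE_\theta Y\,\bE_{\theta'}Y)^{1/2}\le p(Y)\le2e^{cn}.
\]
It follows that $\pi(Y')\le2e^{cn-\delta n/2}\le2e^{-4cn}$.

\emph{Step 5: conclusion.} Since $\overline Y\le Y\1_{\mathcal S}+Y'+(1+\eta)^{-\sigma n}Y$, we have $\pi(\overline Y)\le\pi(Y\1_{\mathcal S})+3e^{-4cn}$. By \eqref{eq:lower}, for large $n$,
\[
e^{-3cn}\le\pi(Y\1_{\mathcal S})\le e^{2M_1n}\,\bP_\theta(\mathcal S\cap K^n)\le e^{2M_1n}\sum_{t<n}\bP_\theta(H_t),
\]
where $H_t=\{h\in K^t:\tau_t(h)\cap\Gamma=\emptyset\}$. Let $H$ be the most probable of the sets $H_t$. Replacing $\theta$ by any $\vartheta$ changes its probability by a factor of at most $e^{M_1n}$. The claim holds with $M=3M_1+3c+1$.
\end{proof}

We now show that a single large observation cannot be evaluated correctly by any scheme.

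\begin{lemma}\label{lem:jump}
Let $\gamma<0$, $\theta_0\in\Th$ and $L>0$. There are $c,u_0>0$ with the following property. Suppose that $u_0\le u\le cT$, and that $\theta_1\in\Th$ and a Borel set $B\subset\sZ$ satisfy
\[
\ln(f_{\theta_1}/f_{\theta_0})\ge u\ \text{ and }\ G\le Lu\ \text{ on }B,\qquad\bP_{\theta_1}(B)\ge e^{-bT/2}.
\]
Then $|\gamma|\Delta_T^*\ge cu$.
\end{lemma}

\begin{proof}
Let $\Gamma=\{\vartheta\in\Th:|\vartheta-\theta_0|\ge1/(2L)\}$. By (A2), $\theta_1\in\Gamma$, and
\begin{equation}\label{eq:under}
f_\vartheta\le e^{u/2}f_{\theta_0}\le e^{-u/2}f_{\theta_1}\ \text{ on }B,\qquad\vartheta\in\Th\setminus\Gamma .
\end{equation}
A probability density cannot dominate a different one, so Lemma~\ref{lem:key} applies to $g=f_{\theta_0}$ and $\Gamma$. Let $K,c_1,M,n_0$ be the objects it provides, with $M\ge1$ enlarged so that $F\le M$ on $K$. Put $n=\lfloor u/(4M)\rfloor$. For $u_0$ large and $c$ small, we have $n_0\le n\le\min\{c_1T,T/2\}$ and $u\le bT$.

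Fix a scheme with $D\le c_1n$, and take $t$ and $H$ from Lemma~\ref{lem:key}. Let $E=H\times B$. On $H$ nature must choose outside $\Gamma$, so \eqref{eq:under} gives
\[
\pi(E)\le e^{Mn}\bP_{\theta_1}(H)\,e^{-u/2}\bP_{\theta_1}(B)\le e^{-u/4}p(E).
\]
Moreover $p(E)\ge e^{-u/4-bT/2}$, and hence $e^{-bT}\le e^{-u/4}p(E)$. Now \eqref{eq:star} yields $p(E)\le2e^{D-u/4}p(E)$. Thus every scheme satisfies $D\ge\min\{c_1n,\ u/4-\ln2\}$. This is at least $cu$ after adjusting $c$ and $u_0$.
\end{proof}

\subsection{The characterization}

The lemmas above combine into our main result.

\begin{theorem}\label{th:main}
Assume \textup{(A1)} and \textup{(A2)}, and let $\gamma\ne0$. Then
\[
\lim_{T\to\infty}\frac{\Delta_T^*}T=0\qquad\text{if and only if}\qquad\gamma<0\text{ and both \textup{(D)} and \textup{(R)} hold.}
\]
More precisely:
\begin{enumerate}[(i)]
\item If $\gamma<0$ and \textup{(D)} and \textup{(R)} hold, then $\Delta_T(\tau)=o(T)$ for every scheme as in Lemma~\ref{lem:suff}. These schemes depend neither on $T$ nor on $\gamma$.
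\item If $\gamma>0$, or if \textup{(D)} fails, then $\liminf_T\Delta_T^*/T>0$.
\item If \textup{(R)} fails, then $\limsup_T\Delta_T^*/T>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:seek} we may assume that $\gamma<0$. Then $\rho_*(\xi)=\gamma^{-1}\ln p(e^{\gamma\xi})$, and (i) follows from Lemmas~\ref{lem:suff} and~\ref{lem:red}(i).

Suppose that (D) fails for the pair $\theta,\theta'$. Apply Lemma~\ref{lem:key} with $\Gamma=\Th$ and $n=\lfloor cT\rfloor$. Its conclusion is impossible, because regions are nonempty. Thus $D>c\lfloor cT\rfloor$ for every scheme and every large $T$. This proves (ii).

Suppose that (R) fails. Then $\bE_{\theta_1}e^{(s-1)\ell(Z_1)}=\infty$ for some $\theta_0,\theta_1$ and $s>1$, where $\ell=\ln(f_{\theta_1}/f_{\theta_0})$. Hence $\bP_{\theta_1}(\ell\ge u)\ge2e^{-su}$ for arbitrarily large $u$. With $L=2s/s_0$, assumption (A2) gives $\bP_{\theta_1}(G>Lu)\le e^{-su}$ for all large $u$. So, for arbitrarily large $u$, the set $B=\{\ell\ge u,\ G\le Lu\}$ has $\bP_{\theta_1}(B)\ge e^{-su}$. Let $c$ be the constant of Lemma~\ref{lem:jump}, and take $T=\lceil u\max\{1/c,2s/b\}\rceil$. That lemma gives $|\gamma|\Delta_T^*\ge cu$, which proves (iii).
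\end{proof}

\begin{remark}\label{rem:bayes}
(i) Let $\gamma>0$. Under the hypotheses of Lemma~\ref{lem:suff},
\[
\rho_\tau(\xi)=\sup_{\theta\in\Th}\frac1\gamma\ln\bE_\theta e^{\gamma\xi}+o(T).
\]
In spite of the infimum in its definition, the adaptive robust criterion then evaluates a policy under the most \emph{favorable} parameter.\\
(ii) For $\gamma<0$, the failures in Theorem~\ref{th:main} are not caused by time consistency itself. By \eqref{eq:chain}, under (A1) and (A2) alone, a policy that maximizes $\gamma^{-1}\ln\bE_\bM e^{\gamma\xi^\varphi}$ loses at most $(d\ln T+C)/|\gamma|$. This Bayesian problem is also solved by Bellman equations. Conditions (D) and (R) are thus exactly what is needed for a worst case over regions to replace an average over parameters.
\end{remark}

For discounted rewards, as in \cite{BCC}, the quantity $1/(1-\beta)$ takes the role of the horizon. Let $\Delta^\beta(\tau)$ be the supremum of the loss \eqref{eq:loss} over all finite horizons, with discount factor $\beta<1$.

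\begin{corollary}\label{cor:disc}
We have $\lim_{\beta\uparrow1}(1-\beta)\inf_\tau\Delta^\beta(\tau)=0$ if and only if $\gamma<0$ and both \textup{(D)} and \textup{(R)} hold.
\end{corollary}

\begin{proof}
Assume the three conditions, and take $\tau$ as in Lemma~\ref{lem:suff}. Fix $L>0$, and let $T'=\lceil L/(1-\beta)\rceil$. The rewards after time $T'$ add up to at most $e^{-L}/(1-\beta)$. Both criteria are monotone and commute with the addition of constants. So Lemma~\ref{lem:suff}, applied at horizon $T'$, gives $|\rho_\tau(\xi^\varphi)-\rho_*(\xi^\varphi)|\le o(T')+e^{-L}/(1-\beta)$ for all problems and policies. The loss is at most twice this bound, and $L$ is arbitrary.

Conversely, let $\beta=1-1/N$ with an integer $N\ge2$. Then $\beta^t\ge1/4$ for $t\le N$. An undiscounted problem with horizon $N$ and risk factor $\gamma/4$ becomes a discounted problem with risk factor $\gamma$ when $r_t$ is replaced by $r_t/(4\beta^t)$, and both criteria are divided by four. Thus $\Delta^\beta(\tau)$ is at least one quarter of $\Delta_N^*$ computed for $\gamma/4$. Theorem~\ref{th:main} completes the proof.
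\end{proof}

The characterization also holds when the control affects what is observed. Let $\sZ$ be a disjoint union of closed sets $\sZ^1,\ldots,\sZ^N$, and let each $f_\theta$ be a probability density on each of them. A control problem now includes a Borel map $\iota$, and $Z_{t+1}$ is drawn from $\sZ^{\iota(X_t,\varphi_t)}$. Regions are still functions of the past observations only. In (A1), (A2), (D) and (R), functions and integrals are taken on the whole of $\sZ$.

\begin{proposition}\label{prop:ctrl}
Theorem~\ref{th:main} holds in this setting.
\end{proposition}

\begin{proof}
A policy determines a \emph{design}, that is, a Borel rule that selects the next piece from the history. For a fixed design, all path densities are the same products as before, multiplied by the indicator of the paths compatible with the design. Lemma~\ref{lem:red}(i) holds with an additional supremum over designs. Part (ii), and hence \eqref{eq:star}, holds for each design, since the state can store the time and the history.

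Lemmas~\ref{lem:comp}--\ref{lem:suff} hold uniformly over designs. Their proofs use pathwise inequalities and one-step moment bounds that are valid on every piece. The function $\omega$ is still positive, because $f_\vartheta=\sqrt{f_\theta f_{\theta'}}$ forces $f_\theta=f_{\theta'}$ on every piece.

In Lemma~\ref{lem:seek}, always select one piece on which $f_{\theta_0}\ne f_{\theta_1}$. In Lemma~\ref{lem:key}, choose each $B_j$ inside one piece. Choose $K$ and $\eta$ so that \eqref{eq:wide} holds with $K\cap\sZ^i$ in place of $K$, for some $i$ depending on the pair. At a wide history use $K\cap\sZ^i$ with the first such $i$, and at a stopped history use $B_1$, in place of $K$. Let the design select the piece that carries $w(h,\cdot)$. This design does not depend on $x$, so Steps 3--5 are unchanged. Finally, if (R) fails, then it fails on one piece, and $B$ can be taken inside that piece. In Lemma~\ref{lem:jump}, follow the design just constructed for the first $t$ observations, and then select the piece containing $B$.
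\end{proof}

\section{The exact order of the loss in exponential families}\label{sec:exp}

We return to the setting of Section~\ref{sec:setup}, and we let
\[
f_\theta(z)=\exp\big(\theta\cdot V(z)-\Lambda(\theta)\big).
\]
Here $V:\sZ\to\bR^d$ is continuous, and its range is not contained in an affine hyperplane. We assume that $\Th$ is compact and convex, has nonempty interior, and lies in the interior of $\{\Lambda<\infty\}$. Then (A1) and (A2) hold with $G=C\max\{1,|V|\}$. The Hessian of $\Lambda$ is bounded below on $\Th$ by some $\mu>0$, and (D) holds with $\vartheta=(\theta+\theta')/2$. Condition (R) says that $\Lambda$ is finite on all of $\bR^d$.

\begin{remark}
The log-likelihood of $t$ observations is $t\mu$-strongly concave, and $\lambda_tk$ is $C\lambda_t$-Lipschitz. So the ordinary maximum likelihood estimator over $\Th$ is within $C\lambda_t/t$ of $\widehat\theta_t$. Hence Theorem~\ref{th:main}(i) covers all uniformly shrinking regions around that estimator, including Wald ellipsoids with a fixed confidence level.
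\end{remark}

Let $\zeta:[1,\infty)\to(0,\infty)$ be continuous, with $\zeta(u)/u$ nondecreasing and $\zeta(u)/u^2$ nonincreasing. We assume that, for some $c_1,c_2>0$, all large $u$ and all $\theta\in\Th$,
\begin{equation}\label{eq:tail}
e^{-c_1\zeta(u)}\le\bP_\theta(|V|\ge u)\le e^{-c_2\zeta(u)} .
\end{equation}
For large $T$ define $u_T$ by $\zeta(u_T)=T$. Note that $\sqrt{T/\zeta(1)}\le u_T\le T/\zeta(1)$.

\begin{theorem}\label{th:rate}
For an exponential family as above that satisfies \eqref{eq:tail}, and for every $\gamma<0$, there are $c,C>0$ such that
\[
c\,u_T\le\Delta_T^*\le C\,u_T\qquad\text{for all large }T.
\]
The upper bound is attained by $\tau_t=\{\widehat\theta_t\}$ with $\lambda_t\equiv u_T$.
\end{theorem}

\begin{proof}
We begin with the upper bound. Put $N_t=\max\{1,|V(z_t)|\}$ and $d_t=|\widehat\theta_t-\widehat\theta_{t-1}|$. Taking the midpoint for $\vartheta$ in \eqref{eq:stab} gives $u_T\mu d_t^2/4\le\se_t\le CN_td_t$. Hence $\se_t\le CN_t^2/u_T$.

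By \eqref{eq:tail}, $\sup_\theta\bE_\theta e^{c_2\zeta(N_1)/2}<\infty$. Therefore, for $M\ge1$ large, the set $\Omega=\{\sum_t\zeta(N_t)\le MT\}$ satisfies the probability bound in \eqref{eq:good}. On $\Omega$ we have $\sum_tN_t\le MT/\zeta(1)$, which gives the other bound in \eqref{eq:good}, with a different constant. Since $\zeta(Mu_T)\ge MT$, we also have $N_t\le Mu_T$ on $\Omega$. As $u^2/\zeta(u)$ is nondecreasing,
\[
\sum_{t=1}^TN_t^2\le\frac{(Mu_T)^2}{\zeta(Mu_T)}\sum_{t=1}^T\zeta(N_t)\le M^2u_T^2 .
\]
Thus the right side of \eqref{eq:path} is at most $Cu_T$ on $\Omega$. Lemmas~\ref{lem:comp} and~\ref{lem:red}(i) give $\Delta_T(\tau)\le C(u_T+\ln T)\le Cu_T$.

For the lower bound, fix an interior point $\theta_0$ of $\Th$, and $r>0$ such that the closed ball of radius $r$ around $\theta_0$ lies in $\Th$. Let $v=\kappa u_T$, with $\kappa\in(0,1)$ to be chosen, and let $L_1=1+2c_1/c_2$. Then $\zeta(v)\le\kappa T$ and $\zeta(L_1v)\ge L_1\zeta(v)$. By \eqref{eq:tail}, for large $T$,
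\[
\bP_{\theta_0}(v\le|V|<L_1v)\ge\tfrac12e^{-c_1\zeta(v)}\ge\tfrac12e^{-c_1\kappa T}.
\]
Hence, for one of the $2d$ signed coordinate vectors $w$, the set $B=\{|V|<L_1v,\ w\cdot V\ge v/\sqrt d\}$ has $\bP_{\theta_0}(B)\ge e^{-c_1\kappa T}/(4d)$. Put $\theta_1=\theta_0+rw$ and $u=rv/(2\sqrt d)$. For large $T$ we have, on $B$,
\[
\ln(f_{\theta_1}/f_{\theta_0})\ge2u-C\ge u,\qquad G\le Lu,
\]
where $L$ does not depend on $\kappa$. In particular, $\bP_{\theta_1}(B)\ge\bP_{\theta_0}(B)$. Since $u_T\le T/\zeta(1)$, all hypotheses of Lemma~\ref{lem:jump} hold when $\kappa$ is small and $T$ is large. This gives $\Delta_T^*\ge cu_T$.
\end{proof}

Standard tail estimates give the following orders, for $\gamma<0$ and natural parameter sets $\Th$ as above.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
\hline
Unknown parameter&$V(z)$&$\zeta(u)$&Order of $\Delta_T^*$\\
\hline
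Gaussian mean&$z$&$u^2$&$\sqrt T$\\
Poisson intensity&$z$&$u\ln(eu)$&$T/\ln T$\\
Gaussian covariance&$-zz^\top/2$&$u$&$T$\\
\hline
\end{tabular}
\end{center}

\section{Examples}\label{sec:ex}

\subsection{Gaussian noise with unknown covariance}

This is the noise model of \cite[Section 4]{BCC}, which we restrict to nonsingular covariances. The lower bound does not need any convexity here.

\begin{proposition}
Let $Z_t$ be centered Gaussian vectors whose covariance ranges over a compact set of positive definite matrices with at least two elements. Then $\liminf_T\Delta_T^*/T>0$ for every $\gamma\ne0$.
\end{proposition}

\begin{proof}
Assumptions (A1) and (A2) hold with $G(z)=C(1+|z|^2)$. By Lemma~\ref{lem:seek} we may take $\gamma<0$. Choose covariances $\Sigma_0,\Sigma_1$ and a unit vector $w$ with $a=w^\top(\Sigma_0^{-1}-\Sigma_1^{-1})w>0$. Let $B$ be the unit ball centered at $\sqrt{\kappa T}\,w$, and put $u=a\kappa T/4$. On $B$ the log-likelihood ratio of $\Sigma_1$ to $\Sigma_0$ is $2u+O(\sqrt T)$. For large $T$ we also have $G\le Lu$ on $B$ and $\bP_{\Sigma_1}(B)\ge e^{-C\kappa T}$, with $L$ and $C$ independent of $\kappa$. Lemma~\ref{lem:jump} applies when $\kappa$ is small.
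\end{proof}

For the usual regions, the event that is misjudged can be written down: a calm period followed by one shock. Let $m=1$, and let the variance range over $[1,2]$. Suppose that $\tau_n\subset[1,1+\varepsilon_n]$ whenever $\sum_{t\le n}Z_t^2\le n$, where $\varepsilon_n\to0$. This is the case for shrinking regions around the projected sample variance. For
\[
E=\Big\{\sum_{t=1}^nZ_t^2\le n,\quad Z_{n+1}^2\ge4n\Big\},
\]
the Gaussian tail estimate and Cram\'er's theorem, the latter under variance $2$, give
\[
\pi(E)\le e^{-2n+o(n)},\qquad p(E)\ge e^{-(\frac34+\frac12\ln2)n+o(n)}\ge e^{-1.1n+o(n)} .
\]
After the calm period the region has discarded the larger variance, although that variance explains the whole event far better. The Bayesian criterion of Remark~\ref{rem:bayes}(ii) keeps it, with a small weight. Its transition kernel depends on the past only through $t$ and $\sum_{j\le t}Z_jZ_j^\top$. So, for $\gamma<0$, it achieves a loss of $O(\ln T)$ with an augmented state of the same dimension as in \cite{BCC}.

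\subsection{Other models}

Condition (D) holds if $\Th$ is convex and $\ln f_\theta(z)$ is concave in $\theta$. Condition (R) holds if $F$ is bounded. Both apply to the logistic location family on a compact interval.

Both also apply to a finite Markov decision process whose transition kernel lies in a compact convex set of kernels with a common support. Here the kernel is the parameter, and the pieces in Proposition~\ref{prop:ctrl} are indexed by the state--action pairs. For $\gamma<0$, adaptive robust control therefore solves the minimax problem up to $o(T)$, even if the set of kernels is not rectangular and the process has several recurrent classes.

Condition (D) fails for every Cauchy location family. Indeed, take the locations $\pm h$ with $h\neq0$. Domination by the location $\vartheta$ means that
\[
\big(1+(z-\vartheta)^2\big)^2\le(1+z^2)^2+h^2(2+h^2-2z^2),\qquad z\in\bR .
\]
The cubic terms force $\vartheta=0$, and then the inequality is false for large $z$.

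Finally, (D) fails whenever $\Th$ is finite. Take $\theta\ne\theta'$, and for $q\in[0,1]$ maximize
\[
\vartheta\mapsto\int\big((1-q)f_\theta+qf_{\theta'}\big)\ln(f_\vartheta/f_\theta)\,d\nu .
\]
Under (D) the maximizer is unique, because a density that dominates the geometric mean of two distinct maximizers would give a strictly larger value. On a finite set a unique maximizer is locally constant in $q$, and hence constant. But it equals $\theta$ at $q=0$ and $\theta'$ at $q=1$. Thus, even with two candidate models, every learning scheme has a loss that is linear in the horizon.

\end{document}
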